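# Partial lotteries are never optimal in funding contests with Clayton or Gaussian review noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial lotteries can reduce the effort that scientists waste on grant proposals. In the usual designs, a better review never lowers a proposal's chance of funding. Is that restriction harmless? We study this question in the contest model of Gross & Bergstrom. We allow any rule that depends only on a proposal's assessed rank and never penalizes a stronger proposal in expectation. When review noise follows a Clayton or Gaussian copula, the optimal rule is unique and is never a partial lottery. Either it ignores the reviews, or it deterministically funds certain bands of ranks. If a partial lottery beats both the ordinary competition and a pure lottery, the optimal rule rejects some proposals in favor of lower-ranked ones. We quantify the gain for accurate Clayton panels when the best lottery line is a nondegenerate interior optimum. Finally, we consider all panels with positive densities and monotone likelihood ratios. Without extra-scientific rewards, the worst-case price of respecting the panel's ranking is a factor $(1+o(1))/\sqrt p$ in efficiency as the payline $p$ tends to zero.

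## Introduction

A grant competition identifies good projects by making investigators compete, and the competition consumes research time. Partial lotteries are a prominent remedy. A funder may draw at random among all proposals that clear a bar [1], or fund the best proposals outright and draw among those near the funding line [2]. Building on contest theory [3, 4], Gross & Bergstrom [5] showed that a lottery's efficiency depends on how many proposals qualify, and not on how many are funded. They extended this result to lotteries with several tiers, in which higher tiers receive better odds.

All of these designs respect the panel's ranking. That seems necessary, since an investigator should not be punished for a stronger proposal. However, the investigator controls only her proposal's strength, and the funder sees only a noisy assessment of it. Her chance of funding can therefore rise with strength even though the odds sometimes fall with the assessment. Should a funder ever give better odds to a proposal that reviewed worse?

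The closest earlier work does not address this possibility. When wasteful effort is observed exactly, optimal mechanisms rank some applicants and pool others in lotteries [6–8]. Li & Qiu [9] likewise find randomization optimal when signals can be inflated at a cost. Studies of noisy screening commonly use approval thresholds [10, 11]. Valvassori Bolgè [12] optimizes over allocation rules in large noisy contests, and finds that a threshold followed by a lottery can maximize effort, but requires rules to be nondecreasing in performance. Non-monotone rewards are familiar in the theory of moral hazard [13], where the aim is to elicit effort. Purification theorems [14] give conditions under which randomization is unnecessary, without showing that it is harmful.

In this article, we drop the requirement that odds rise with assessed rank. We first construct an *inverted lottery*, which funds borderline proposals with certainty and draws lots among the better ones. We then show that no partial lottery is optimal under Clayton noise (the specification in [5]) or Gaussian noise. Finally, we measure the cost of respecting the ranking, both for accurate Clayton panels and in the worst case. Proofs appear in Appendix S1.

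## A contest model with general funding rules

We use the model of [5], indexing investigators by the quantile $u\in(0,1)$ of their project's value. The value $v(u)\ge0$ is continuous and strictly increasing on $[0,1]$. A funded investigator receives $v(u)+v_0$, where $v_0\ge0$ is an extra-scientific reward.

A proposal of strength $x$ costs $g(v)h(x)$, of which a fraction $k<1$ is recouped. The function $g$ is positive, continuous and decreasing for $v>v(0)$, and $h$ increases continuously and strictly from $h(0)=0$ to infinity. Write
$$g_u=g(v(u)),\qquad a(u)=\frac{v_0+v(u)}{g_u}.$$

A proposal with actual quantile $u$ receives assessed quantile $w$ according to a copula density $\kappa(u,w)$. Throughout, panels are *regular*. This means that $\kappa>0$, that the probability density $\kappa(u,\cdot)$ varies continuously with $u$ in $L^1$, and that $\kappa(u',w)/\kappa(u,w)$ is nondecreasing in $w$ whenever $u'>u$. Thus a better review is always better news. The Clayton copula $(u^{-\theta}+w^{-\theta}-1)^{-1/\theta}$ with $\theta>0$ is regular, as is the Gaussian copula with correlation in $(0,1)$.

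A *rule* is a measurable function $r(w)\in[0,1]$ that gives the probability of funding at each assessed quantile. Its *mass* is $\int r$, and its *success curve* is
$$\xi_r(u)=\int_0^1 r(w)\kappa(u,w)\,dw .$$
At payline $p\in(0,1)$, a rule is *feasible* if its mass is $p$ and $\xi_r$ is nondecreasing. It is *conventional* if $r$ itself is nondecreasing, in which case $\xi_r$ is too.

Let $T_q$ be the cutoff rule that funds exactly the top fraction $q$ of assessed proposals. The ordinary competition is $T_p$, the lottery with lottery line $q$ is $(p/q)T_q$, and the *pure lottery* is $r\equiv p$. By a *partial lottery* we mean any nonconstant rule that randomizes on a set of positive measure. We identify rules that agree almost everywhere.

Under a feasible rule, we use the same equilibrium as [4, 5]. The bid $b(u)$ satisfies
$$(1-k)\,h(b(u))=\int_{(0,u]}a\,d\xi_r. \tag{1}$$
Ties are broken at random, and proposals of zero strength remain eligible. In particular, the pure lottery elicits no effort.

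### Scientific efficiency

A rule's efficiency $\mathcal E(r)$ is scientific value minus unrecouped writing costs, per funded proposal. A rule is *optimal* if it maximizes $\mathcal E$ among feasible rules. Define
$$E(u)=\frac1{1-u}\int_u^1\big[v(u')-g_{u'}a(u)\big]\,du'\quad(u>0),\qquad E(0)=\int_0^1v .$$
For $u>0$, $E(u)$ is the efficiency of a lottery in which a perfect panel admits exactly the projects above $u$. The value $E(0)$ is the efficiency of the pure lottery. Every feasible rule satisfies
$$\mathcal E(r)=\int_{[0,1)}E\,dP_r,\qquad dP_r=\frac{1-u}{p}\,d\xi_r(u), \tag{2}$$
where $d\xi_r$ includes an atom of size $\xi_r(0+)$ at zero, and $P_r$ is a probability measure.

Eq. 2 says that a noisy panel behaves like a perfect panel whose lottery line is placed at random. Adding conventional tiers only averages over more lines. To concentrate $P_r$ near the best line, the funder can instead give some cutoff a negative weight.

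## Analysis and results

For $p<q<1$ and $q-p\le q'<q$, define the *inverted lottery*
$$r=T_q-\frac{q-p}{q'}\,T_{q'}. \tag{3}$$
This rule funds proposals assessed between $1-q$ and $1-q'$ with certainty. The remaining awards are drawn at random among the proposals ranked above them. Let $e(q)$ be the efficiency of $T_q$ at payline $q$, which is also the efficiency of any lottery with line $q$.

**Result 1.** *For a Clayton panel, put $D(q)=(1-q)^{\theta+1}[1-(1-q)^\theta]$. The inverted lottery is feasible if and only if $(q-p)D(q')\le q'D(q)$, which holds for all $q'$ close enough to $q$. Its efficiency is then*
$$e(q)+\Big(\frac qp-1\Big)\big[e(q)-e(q')\big].$$

Thus, if a slightly stricter lottery line would reduce efficiency, inverting the lottery increases it. For example, [5] illustrates a lottery with $\theta=10$, $p=0.15$ and $q=0.45$, and reports that stricter lines are less efficient. The choice $q'=0.435$ is feasible there. It guarantees funding between percentiles 55 and 56.5, and gives every higher proposal a 31% chance.

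The inverted lottery still randomizes, and our main result shows that it too can be improved.

**Result 2.** *For a Clayton panel with any $\theta>0$, or a Gaussian panel with any correlation in $(0,1)$, there is exactly one optimal rule at each payline.*

1. *If $E(u)\le E(0)$ for all $u$, it is the pure lottery.*
2. *Otherwise, it takes only the values 0 and 1, and switches between them finitely often in each compact subinterval of $(0,1)$.*

*Hence no partial lottery is optimal. If some feasible rule beats both the pure lottery and the ordinary competition, then the optimal rule rejects some proposals while funding lower-ranked ones.*

The condition that separates the two cases involves neither the payline nor the panel's accuracy. If a perfect panel is worth consulting, then so is an arbitrarily noisy panel from either family.

Both cases occur. In the baseline of [5], values are triangular on $[1/4,1]$ with mode $1/4$, and $g(v)=1/v$. Since $v'-v^2/v'\le2(v'-v)$, we have $E(u)\le\frac23(1-v(u))\le\frac12=E(0)$. So in that baseline the pure lottery beats every partial lottery.

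With the same $g$, but with $v_0=0$ and $v(u)=u^2$, we instead have
$$E(u)=\tfrac13(1+u+u^2)-u^3. \tag{4}$$
This curve peaks at $u=(1+\sqrt{10})/9\approx0.46$, so the second case applies.

## The cost of respecting the ranking

We first consider accurate panels in settings such as eq. 4, where a perfect panel would call for a partial lottery.

**Result 3.** *Suppose that $E$ has a unique maximizer $u^\star$ on $[0,1)$, that $0<u^\star<1-p$, and that $E$ is $C^2$ near $u^\star$ with $E''(u^\star)<0$. Put*
$$\omega=\frac p{1-u^\star},\qquad K=\tfrac12(u^\star)^2|E''(u^\star)|,\qquad \psi(\omega)=\frac{(1-\omega)\ln^2(1-\omega)}{\omega^2}.$$
*Let $L=E(u^\star)-\mathcal E(r)$ be the loss relative to the best use of a perfect panel. For Clayton panels, as $\theta\to\infty$:*

1. *The infimum of $\theta^2L$ over conventional feasible rules tends to $K\pi^2/3$.*
2. *Suitable feasible inverted lotteries have $\theta^2L\to K[\pi^2/3-\psi(\omega)]$.*
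3. *The optimal rules have $\liminf\theta^2L\ge K(8\ln2-4)$, and their number of switches tends to infinity.*

Here $\omega$ is the share of qualifying proposals that can be funded. When $\omega\le1/2$, the inverted lottery asymptotically removes between 29% and 31% of the best conventional rule's loss. No feasible rule removes more than 54%. A single band of guaranteed awards therefore captures more than half of the available improvement.

These gains are of order $\theta^{-2}$, and so are modest for an accurate panel. For other regular panels they can be large. Let $R(p)$ be the supremum, over all regular panels and all $v$, $g$ and $v_0$, of
$$\frac{\sup\{\mathcal E(r)+v_0: r\text{ feasible}\}}{\sup\{\mathcal E(r)+v_0: r\text{ feasible and conventional}\}}.$$
When $v_0=0$, this is simply a ratio of efficiencies.

**Result 4.** *For every payline,*
$$\frac1{\sqrt p}\le R(p)\le\sqrt{\frac{2-p}{p}},$$
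*and $R(p)\le(1+4p^{1/10})/\sqrt p$ when $p\le1/9$. Thus $\sqrt p\,R(p)\to1$ as $p\to0$.*

*The lower bound is approached with $v_0=0$ and values in $[0,1]$. In these examples, an inverted lottery has efficiency arbitrarily close to 1, while no conventional rule exceeds $\sqrt p$ by more than an arbitrarily small amount.*

In these examples, the inverted lottery funds almost only the best projects and wastes almost nothing. Every conventional rule, with any number of tiers, does essentially no better than the pure lottery.

## Discussion

A lottery saves effort by flattening the success curve among good projects. With noisy review, a conventional lottery leaves this job unfinished. An investigator who is already likely to qualify keeps polishing her proposal as insurance against a bad review. An inverted lottery weakens that motive, because a somewhat disappointing review may place her in the guaranteed band. The optimal rule goes further, and lets the panel's own errors supply all of the randomness.

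Several qualifications apply. We optimize over rules based on assessed rank, and do not consider menus of programs or caps on proposal strength. We hold the panel's behavior fixed, although reviewers who knew the bands might steer their favorite proposals into them. The examples behind Result 4 are deliberately extreme, and do not estimate the losses of any real agency. Finally, Result 3 bounds the optimal rule's limiting loss from both sides but does not determine it.

A funder may well choose to respect its panel's ranking for reasons of legitimacy or simplicity. In this model, however, applicants' incentives do not require that choice, and it can reduce scientific efficiency.

## Appendix S1: Mathematical Details

### Bids and efficiency

Under eq. 1, an investigator at $u$ who imitates $u'$ changes her payoff by $g_u\int_u^{u'}[a(u)-a]\,d\xi_r\le0$. Ties occur only where $\xi_r$ is flat, and exceeding the highest bid brings no further benefit. So eq. 1 is an equilibrium.

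Set $\xi_r(0)=\xi_r(0+)$ and $S(u)=(1-u)(E(u)+v_0)$. Investigator $u$ wastes $g_u\int_{(0,u]}a\,d\xi_r$. Writing $\xi_r(u)=\int_{[0,u]}d\xi_r$ and exchanging the order of integration gives
$$p\,(\mathcal E(r)+v_0)=\int_{[0,1)}S\,d\xi_r,\qquad p=\int_{[0,1)}(1-u)\,d\xi_r .$$
This proves eq. 2.

For $u>0$,
$$S(u)=\int_u^1g_{u'}\,[a(u')-a(u)]\,du'.$$
Thus $S$ is positive, continuous and decreasing on $(0,1)$, and is at most $S(0)$. Moreover,
$$S(u)/(1-u)\le g_u[a(1)-a(u)]\to0\quad\text{as }u\to1. \tag{S1}$$
There is therefore a finite positive measure $\mu$ on $[0,1)$, with no atoms in $(0,1)$, such that $\mu([u,1))=S(u)$. Another exchange of integrals gives
$$p\,(\mathcal E(r)+v_0)=V(r):=\int\xi_r\,d\mu. \tag{S2}$$

We use the linear functional $V$ for any rule whose success curve has a limit at zero. A rule with a nondecreasing success curve and mass below $p$ can be *topped up* to a feasible rule by mixing it with the constant rule 1. This does not lower $V$, and it keeps conventional rules conventional.

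### Copulas as convolutions

Proposal strength plays no further role, so we reuse the letter $x$.

For the Clayton copula, put $t=u^\theta$, $z=w^{-\theta}-1$ and $m=1+1/\theta$. The conditional distribution function of the assessed quantile is $(1+tz)^{-m}$, so
$$\kappa(u,w)=(1+\theta)w^{-\theta-1}\,t(1+tz)^{-m-1}. \tag{S3}$$
Fix any $u^\star\in(0,1)$, and set $x=\theta\ln(u/u^\star)$ and $y=-\ln z-\theta\ln u^\star$. Writing $\tilde r(y)=r(w)$, we obtain
$$\xi_r(u)=(\phi_m*\tilde r)(x),\qquad \phi_m(x)=\frac{me^x}{(1+e^x)^{m+1}}. \tag{S4}$$

For the Gaussian copula with correlation $\varrho$, let $\Phi$ and $\phi$ be the standard normal distribution function and density. Eq. S4 holds with $\phi$ in place of $\phi_m$, in the coordinates
$$x=\frac{\varrho\,\Phi^{-1}(u)}{\sqrt{1-\varrho^2}},\qquad y=\frac{\Phi^{-1}(w)}{\sqrt{1-\varrho^2}}.$$

In both cases the convolution is real-analytic on all of $\mathbb R$. The characteristic functions of the kernels, $\Gamma(1+i\tau)\Gamma(m-i\tau)/\Gamma(m)$ and $e^{-\tau^2/2}$, have no real zeros. By Wiener's theorem, the translates of either kernel span a dense subspace of $L^1$. Hence *a success curve that is constant on an interval comes only from a constant rule*.

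**Lemma.** *Consider a Clayton or Gaussian panel and a nondegenerate compact interval $J\subset(0,1)$. There is a rule $r_0$ of mass less than $p$, with success curve $\xi_0$ satisfying $\xi_0'>0$, for which the following holds. Let $X$ be the Banach space of $C^1$ functions on $(0,1)$ with finite norm $\sup|f|+\sup(|f'|/\xi_0')$. Then:*

*(a) the map $w\mapsto\kappa(\cdot,w)$ is real-analytic into $X$ on an open interval containing $J$;*

*(b) a continuous linear functional on $X$ that vanishes on $\kappa(\cdot,w)$ for all $w\in J$ also vanishes on $C_c^\infty(0,1)$.*

*Proof.* For the Clayton panel, take $r_0=(p/2)T_{1/2}$. Then $d\xi_0/dt$ lies between two positive constants, so the norm is equivalent to the $C^1$ norm in $t$. The map $z\mapsto t(1+tz)^{-m-1}$ is holomorphic from $\mathbb C\setminus(-\infty,-1]$ into $C^1[0,1]$, which gives (a).

A functional as in (b) vanishes on this whole family, by analytic continuation. It therefore vanishes on the Taylor coefficients at $z=0$, which are nonzero multiples of $t,t^2,\ldots$. These span a dense subspace of $\{f\in C^1[0,1]:f(0)=0\}$, which gives (b).

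For the Gaussian panel, choose $B$ so that $|y|<B$ on $J$. Let $r_0$ be $p/4$ times the sum of the cutoff rules at $y=-B$ and $y=B$. Then $d\xi_0/dx$ is proportional to $\phi(x+B)+\phi(x-B)$. Locally uniformly in complex $y$,
$$\frac{|\phi'(x-y)|}{\phi(x+B)+\phi(x-B)}\le C(1+|x|)e^{-(B-|\operatorname{Re}y|)|x|}.$$
So $y\mapsto\phi(\cdot-y)$ is locally bounded into complexified $X$ on the strip $|\operatorname{Re}y|<B$. It is holomorphic there by Cauchy's estimates, which gives (a).

A functional as in (b) vanishes throughout the strip. Taking $y=i\tau$, it vanishes on $e^{i\tau x}\phi(x)$, whose norm is $O(1+|\tau|)$. For $f\in C_c^\infty$, Fourier inversion of $f/\phi$ expresses $f$ as a norm-convergent integral of these functions. This gives (b). ∎

### Inverted lotteries (Result 1)

If $z$ corresponds to $w=1-q$, the success curve of $T_q$ has $t$-derivative $mz(1+tz)^{-m-1}$. At $t=1$ this equals $mD(q)$. Let $z'<z$ correspond to $q'$. The ratio of the slope for $q'$ to the slope for $q$ is
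$$\frac{z'}{z}\left(\frac{1+tz}{1+tz'}\right)^{m+1},$$
which increases with $t$. So the success curve of eq. 3 is nondecreasing exactly when its slope is nonnegative at $t=1$. This is the stated condition, and it is strict at $q'=q$.

The efficiency formula follows from the linearity of $V$ and the identity $V(T_q)=q(e(q)+v_0)$. ∎

### The optimal rule (Result 2)

Our strategy of combining duality with analyticity follows Smith's proof that amplitude-constrained Gaussian channels have discrete optimal inputs [15].

*Existence.* The feasible rules form a nonempty, convex, weak-* sequentially compact subset of $L^\infty$. For each $u>0$, $\xi_r(u)$ is weak-* continuous in $r$. Hence $\xi_r(0)=\inf_{u>0}\xi_r(u)$ is upper semicontinuous on this set. By bounded convergence, so is $V$, and a maximizer exists.

*Case 1.* If $E\le E(0)$, eq. 2 shows that the pure lottery is optimal. By eq. S1, $E(u)\to-v_0<E(0)$ as $u\to1$. Any optimal success curve is therefore constant near 1, so its rule is constant.

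*Case 2: the pure lottery is not optimal.* Suppose that $E(u_0)>E(0)$, and apply the Lemma with any $J$. Choose a smooth $f$ with $f'>0$ that equals $\xi_0$ near both endpoints and has nearly all of its increase close to $u_0$. Since $E$ is bounded, and continuous at $u_0$, we can arrange that
$$N(f):=\int f\,d\mu-S(0)\int f\,du=\int_{(0,1)}(1-u)[E(u)-E(0)]\,df>0 .$$
Also $\inf f'/\xi_0'>0$. Both inequalities survive small perturbations in $X$.

By the Lemma and the Hahn–Banach theorem, $f-\xi_0$ is a limit in $X$ of functions $\xi_\chi=\int_J\chi(w)\kappa(\cdot,w)\,dw$, with $\chi$ bounded and supported in $J$. So for some such $\chi$, the function $\xi_0+\xi_\chi$ is increasing and $N(\xi_0+\xi_\chi)>0$. For small $\epsilon>0$, the rule
$$p+\epsilon\Big(r_0+\chi-\int(r_0+\chi)\Big)$$
is feasible. Its value of $V$ exceeds the pure lottery's by $\epsilon N(\xi_0+\xi_\chi)$.

*Case 2: optimal rules do not randomize.* Let $r_*$ be optimal. By the preceding step its success curve $\xi_*$ is nonconstant. Since $\xi_*$ is analytic, $\xi_*'$ has only isolated zeros.

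Fix $J$, and take $r_0$ and $X$ from the Lemma. Let $\mathcal C$ be the convex set of rules of the form $\alpha r_*+\beta r_0+\chi$, where $\alpha,\beta\in\mathbb R$ and $\chi$ is bounded and supported in $J$. Let $Y$ be the space of continuous functions on $(0,1)$ with finite norm $\sup\big(|f|/(\xi_*'+\xi_0')\big)$, ordered pointwise. Then $\xi_r'\in Y$ for every $r\in\mathcal C$.

By topping up, $r_*$ maximizes $V$ over $\mathcal C$ subject to $\xi_r'\ge0$ and $p-\int r\ge0$. At $r=(r_*+r_0)/2$, this pair of constraint values lies in the interior of the positive cone of $Y\times\mathbb R$.

We now use the multiplier theorem [16, §8.3, Theorem 1]. Suppose that an affine objective is maximized over a convex set, subject to an affine map taking values in the positive cone of a normed space, and that some point maps into the cone's interior. Then there is a positive continuous multiplier that vanishes on the constraint value at the maximizer, and the maximizer also maximizes the Lagrangian over the whole convex set.

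We obtain $\lambda\ge0$ and a positive continuous functional $\Lambda$ on $Y$, with $\Lambda(\xi_*')=0$, such that $r_*$ maximizes $\mathcal L(\xi_r)$ over $\mathcal C$, where
$$\mathcal L(f)=\int f\,d\mu+\Lambda(f')-\lambda\int f\,du .$$
Functions in $X$ have integrable derivatives, and hence limits at zero, so $\mathcal L$ is defined and continuous on $X$. By part (a) of the Lemma, $\Psi(w)=\mathcal L(\kappa(\cdot,w))$ is analytic near $J$.

Changing $r_*$ by $\chi$ on $J$ changes the Lagrangian by $\int_J\chi\Psi$. Therefore, almost everywhere on $J$, we have $r_*=1$ where $\Psi>0$ and $r_*=0$ where $\Psi<0$. It remains to show that $\Psi$ is not identically zero, for then it has finitely many zeros in $J$.

Suppose that $\Psi\equiv0$. By part (b), $\mathcal L$ vanishes on $C_c^\infty(0,1)$. If $f$ is smooth with compact support in the open set $\{\xi_*'>0\}$, then $|f'|\le C\xi_*'$ for some $C$. Positivity of $\Lambda$ gives $\Lambda(f')=0$, so $\int f\,d\mu=\lambda\int f\,du$.

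Thus $\mu=\lambda\,du$ on $\{\xi_*'>0\}$. The rest of $(0,1)$ is countable and so carries no mass. It follows that $S(u)=\lambda(1-u)$ on $(0,1)$. Eq. S1 forces $\lambda=0$, contradicting $S>0$.

*Uniqueness.* The average of two optimal rules is optimal, so it too takes only the values 0 and 1. The two rules must therefore agree. Finally, the only conventional feasible rule with values in $\{0,1\}$ is $T_p$, which gives the last assertion of Result 2. ∎

### Accurate panels (Result 3)

We use eq. S4 with $u^\star$ the maximizer of $E$. As $\theta\to\infty$, $\phi_m$ converges pointwise and in $L^1$ to the logistic density $\phi_1(x)=\frac14\operatorname{sech}^2(x/2)$, which has mean 0 and variance $\pi^2/3$. For $\theta\ge1$, we have $\phi_m(x)\le2e^{-|x|}$.

*Constructions.* Put $G(u)=(1-u)[E(u^\star)-E(u)]$ for $u<1$, and $G(u)=0$ otherwise. By eq. 2, $pL=\int G\,d\xi_r$. Since $0\le G(u)\le C\ln^2(u/u^\star)$, dominated convergence shows that the cutoff rule at a fixed $y$ satisfies
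$$\theta^2\!\int G\,d\xi=\theta^2\!\int G\big(u^\star e^{(x+y)/\theta}\big)\phi_m(x)\,dx\;\to\;(1-u^\star)K\Big(\frac{\pi^2}3+y^2\Big).$$
The mass of this cutoff tends to $1-u^\star>p$. Taking $y=0$ and scaling the mass to $p$ gives conventional lotteries with $\theta^2L\to K\pi^2/3$.

Next, fix $0<\Delta<-\ln(1-\omega)$, and use eq. 3 with cutoffs at $y$ and $y+\Delta$. The coefficient $(q-p)/q'$ tends to $1-\omega$. Since $\phi_m(x-\Delta)\le e^{m\Delta}\phi_m(x)$, the rule is feasible for large $\theta$. Its loss satisfies
$$\theta^2L\to K\left[\frac{\pi^2}3+\frac{y^2-(1-\omega)(y+\Delta)^2}{\omega}\right].$$
At $y=(1-\omega)\Delta/\omega$, the second term in brackets is $-(1-\omega)\Delta^2/\omega^2$. Letting $\Delta$ increase sufficiently slowly with $\theta$ to $-\ln(1-\omega)$ proves part 2.

*Limits of arbitrary rules.* Consider any sequence of feasible rules with $\theta\to\infty$ and $\theta^2L$ bounded. The hypotheses, together with $E(0+)\le E(0)$ and eq. S1, give
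$$E(u^\star)-E(u)\ge c_0\min\{1,\ln^2(u/u^\star)\}$$
on $[0,1)$, for some $c_0>0$.

By eq. 2, $\int\min\{\theta^2,x^2\}\,dP_r$ is bounded, where $x=-\infty$ at $u=0$. Along a subsequence, the law of $x$ under $P_r$ therefore converges weakly to a probability law on $\mathbb R$. Call its distribution function $H$. Since $\theta^2[E(u^\star)-E(u^\star e^{x/\theta})]\to Kx^2$ locally uniformly,
$$\liminf\theta^2L\ge K\int x^2\,dH\ge K\operatorname{Var}(H) \tag{S5}$$
along this subsequence.

We have $\xi_r(u)=p\int_{[0,u]}(1-u')^{-1}dP_r(u')$, and $P_r$ concentrates at $u^\star$. Hence $\xi_r(u^\star e^{x/\theta})\to\omega H(x)$ at continuity points of $H$. Along a further subsequence, $\tilde r$ converges weak-* to some $r_\infty$ with values in $[0,1]$. Eq. S4 yields
$$\omega H=\phi_1*r_\infty. \tag{S6}$$

If the rules are conventional, $r_\infty$ is nondecreasing, and by eq. S6 its limits are $0$ and $\omega$. Then $H$ is the law of a logistic variable plus an independent variable. Its variance is at least $\pi^2/3$, which completes part 1.

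*The bound for all rules.* By eq. S6, $H$ is smooth and positive. Fix $x$, and consider the probability measure proportional to $\phi_1(x-y)r_\infty(y)\,dy$. Under this measure, the mean of $-\tanh((x-y)/2)$ is $\ell=H'(x)/H(x)\in[0,1)$. We also have
$$\frac{\phi_1(x-y+\tau)}{\phi_1(x-y)}=\Big(\cosh\frac\tau2+\tanh\frac{x-y}2\,\sinh\frac\tau2\Big)^{-2}.$$
Jensen's inequality therefore gives
$$\frac1{H(x)}\ge\frac{H(x+\tau)}{H(x)}\ge\Big(\cosh\frac\tau2-\ell\sinh\frac\tau2\Big)^{-2}.$$
Choosing $\tanh(\tau/2)=\ell$ gives $H(x)\le1-\ell^2$, that is, $H'\le H\sqrt{1-H}$.

Equality holds for the distribution function $H_0(x)=\operatorname{sech}^2(x/2)$ on $x\le0$. Thus any two quantiles of $H$ are at least as far apart as the corresponding quantiles of $H_0$. Variance is half the mean squared distance between two independent draws, so
$$\operatorname{Var}(H)\ge\operatorname{Var}(H_0)=2\int_0^\infty x\operatorname{sech}^2\frac x2\,dx-\Big(\int_0^\infty\operatorname{sech}^2\frac x2\,dx\Big)^2=8\ln2-4.$$
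With eq. S5, this proves the bound in part 3.

Finally, the optimal rules have bounded $\theta^2L$ by part 1. If their number of switches were bounded along a subsequence, we could take $r_\infty$ to be identically 0 or identically 1 near $+\infty$. This contradicts eq. S6, whose left side tends to $\omega\in(0,1)$. ∎

### Arbitrary regular panels (Result 4)

In this section we write success curves as functions of $s=1-u$. Fix a feasible rule $r$. Its curve $\xi$ is continuous and nonincreasing, and $s\xi(s)\le p$.

Call a nondecreasing function $\hat r(w)$ a *$c$-cover* if $0\le\hat r\le c/p$, $\int\hat r\le c$ and $\xi_{\hat r}\ge\xi$. Topping up $(p/c)\hat r$ gives a conventional feasible rule with $V\ge(p/c)V(r)$. So $R(p)\le c/p$ if every feasible rule has a $c$-cover.

*Matching a cutoff.* This step is the comparison of Karlin & Rubin [17]. For $s\in(0,1)$, let $M_s$ be the cutoff rule whose success curve agrees with $\xi$ at $s$. The function $M_s-r$ is nonpositive below the cutoff and nonnegative above it, and it integrates to zero against $\kappa(1-s,\cdot)$. Multiplying the integrand by a monotone likelihood ratio shows that
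$$\xi_{M_s}\ge\xi\ \text{ on }(0,s],\qquad \xi_{M_s}\le\xi\ \text{ on }[s,1).$$
In particular, $M_s$ has mass at most $\rho(s):=s+\int_s^1\xi\le s+p$.

*First upper bound.* The conventional rule $\xi(s)+(1-\xi(s))M_s$ has success curve at least $\xi$. Its mass is at most $1-\rho'(s)(1-\rho(s))$, because $\rho'=1-\xi$. Let $c=\sqrt{p(2-p)}\in(p,1)$. Since $\rho(0)=p$ and $c\le\rho(c)\le1$,
$$\int_0^c\rho'(1-\rho)\,ds\ge\tfrac12\big[(1-p)^2-(1-c)^2\big]=c(1-c).$$
So $\rho'(s)(1-\rho(s))\ge1-c$ for some $s\in(0,c)$, and the corresponding rule is a $c$-cover.

*Second upper bound.* Let $p\le1/9$, $n=p^{-1/10}$ and $Q=2n\sqrt p<1$. Let $\sigma$ be the supremum of those $s$ with $\xi_{T_Q}(s)\ge\sqrt Q$, or zero if there are none. Then $\sigma\le\sqrt Q<1$.

If $\sigma\le\sqrt p$, take $s=n\sqrt p$. The mass of $M_s$ is at most $s+p\le Q$, so $M_s\le T_Q$. Its success curve is thus at most $\sqrt Q$ on $(\sigma,s]$, and its mass is at most $\sqrt p+s\sqrt Q+p$. Since $\xi(s)\le\sqrt p/n$, the function
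$$\hat r=M_s+\sqrt p/n$$
satisfies $\xi_{\hat r}\ge\xi$.

If $\sigma>\sqrt p$, take $s=\sqrt p/n$. Now $\xi(s)\le n\sqrt p$ and $\xi(\sigma)\le\sqrt p$. Set
$$\hat r=M_s+\frac{n\sqrt p}{\sqrt Q}\,T_Q+\sqrt p .$$
The success curves of the three terms dominate $\xi$ on $(0,s]$, $[s,\sigma]$ and $[\sigma,1)$, respectively.

In both cases,
$$\int\hat r\le\sqrt p\,\big(1+n^{-1}+n\sqrt Q+\sqrt p\big)\le c:=\sqrt p\,(1+4p^{1/10}),$$
and $\hat r\le3\le c/p$. So $\hat r$ is a $c$-cover.

*Lower bound.* Fix $\epsilon\in(p,\sqrt p)$, a point $s_0$ near $p/\epsilon\in(\epsilon,1)$, and a small $\delta>0$. The panel assigns the grades low, middle and high with probabilities proportional to $1$, $\alpha(s)$ and $\alpha(s)\beta(s)$. It ranks proposals by grade and breaks ties at random. We choose:

- $\alpha=\epsilon/(1-\epsilon)$ for $s\le s_0$, and $\alpha=\delta$ for $s\ge s_0+\delta$;
- $\beta=1/\delta$ for $s\le s_0-\delta$, and $\beta=\delta$ for $s\ge s_0$.

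Both functions are linear in between. They are positive, continuous and nonincreasing, so the panel is regular.

Fund the middle grade with certainty, the high grade with probability $\epsilon$, and the low grade never. The success curve is
$$\xi=\frac{\alpha(1+\epsilon\beta)}{1+\alpha+\alpha\beta}.$$
It equals $\epsilon$ on $(0,s_0]$, is nonincreasing thereafter, and is $O(\delta)$ beyond $s_0+\delta$. By continuity we can choose $s_0=p/\epsilon+O(\delta)$ so that the mass is exactly $p$. The rule is then a feasible inverted lottery.

Now take any conventional feasible rule, with average funding probabilities $r_L\le r_M\le r_H$ in the three grades. The high and low grades have masses $s_0+O(\delta)$ and $1-s_0+O(\delta)$. Because $\epsilon<s_0$,
$$\xi_r(s_0)=\epsilon r_M+(1-\epsilon)r_L+O(\delta)\le s_0r_H+(1-s_0)r_L+O(\delta)=p+O(\delta),$$
uniformly over such rules.

Finally, take $v_0=0$ and $g(v)=e^{-v}$. Let $v(u)\in[0,1]$ run through continuous, strictly increasing functions that tend to 0 for $u<1-s_0$ and to 1 for $u>1-s_0$. Then $S(u)$ tends to $s_0$ below $1-s_0$ and to 0 above it. So $\mu$ converges weakly to an atom of size $s_0$ at $u=1-s_0$.

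Every success curve is a combination of three fixed bounded continuous functions, with coefficients in $[0,1]$. Hence $\mathcal E(r)\to s_0\xi_r(s_0)/p$ uniformly over feasible rules. This limit is $1-O(\delta)$ for the inverted lottery, and at most $p/\epsilon+O(\delta)$ for every conventional rule. Letting $\delta\to0$ and then $\epsilon\to\sqrt p$ completes the proof. ∎
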